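# Integrable Rates and a Sharp Smoothness Threshold for an Accelerated Continuous-Time Algorithm for Convex-Concave Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Dou and Chen proposed a primal-dual algorithm with damping $\alpha/t$, $\alpha>3$, for finite-dimensional convex-concave bilinear problems that have a saddle point. They proved that the speed is $O(1/t)$ and the gap is $O(1/t^2)$. We show that, if the gradients are locally Lipschitz, then the speed, the square root of the gap and the optimality residual are all bounded by one nonincreasing integrable function. Hence every trajectory has finite length and the gap is $o(1/t^2)$. Both conclusions can fail for Hölder gradients of any exponent below one. With a slightly smaller extrapolation gain, finite length holds for all continuously differentiable convex costs. For both smoothness classes, we determine exactly which parameters guarantee finite length.

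**Keywords:** Accelerated method, continuous-time algorithm, saddle-point problem, finite length, self-contracted curve.

## 1. INTRODUCTION

Convex-concave bilinear saddle point problems arise from linearly constrained optimization and from composite models in imaging (see Chambolle and Pock (2011)). Accelerated methods for them are often designed and studied as differential equations.

For convex minimization, Su et al. (2016) modeled Nesterov's method by an equation with damping $\alpha/t$. When $\alpha>3$, its trajectories converge and the cost error is $o(1/t^2)$ (see Attouch et al. (2018); May (2017)). Zeng et al. (2020) treated bilinear saddle point problems by evaluating the coupling at the extrapolated state $z+\theta t\dot z$ with gain $\theta=1/2$. For $\alpha>3$, their main theorem gives boundedness, an $O(1/t^2)$ gap, $\|\dot z\|=O(1/t)$ and $\int t\|\dot z\|^2dt<\infty$. More general coefficients were considered by He et al. (2024). For linear constraints, convergence of trajectories was proved by Boţ and Nguyen (2021) and He et al. (2026).

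The closest work is He and Fang (2026, Theorem 3.3). It proves convergence to a saddle point for $\alpha\ge3$ and $1/(\alpha-1)\le\theta\le1/2$. For $\theta$ strictly inside this interval, it also gives an $o(1/t^2)$ gap, an $o(1/t)$ speed and, for Lipschitz gradients, an $o(1/t)$ residual. These improved rates do not cover the original gain $\theta=1/2$. They also allow a speed such as $1/(t\log t)$, for which the trajectory is infinitely long. Ryu (2026) showed that infinite length does occur in convex minimization when $\alpha=3$.

Bounded convex gradient flows in $\mathbb R^n$ have finite length because they are self-contracted, that is, they approach each of their future points monotonically (see Manselli and Pucci (1991); Daniilidis et al. (2015); Stepanov and Teplitskaya (2017)). Accelerated primal-dual trajectories oscillate and rotate, so they need not have this property. This leads to two questions:

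(1) Can the rate $1/t$ be replaced by an integrable one, so that trajectories have finite length?

(2) Which parameters, and how much smoothness, does this require?

For finite-dimensional problems with a saddle point, our contributions are the following.

- For locally Lipschitz gradients, $\alpha>3$ and $1/(\alpha-1)<\theta\le1/2$, we bound the speed, the square root of the gap and the residual by a nonincreasing integrable function. For the speed and the gap, nothing better holds over this class.
- For $\alpha>3$ and $1/(\alpha-1)<\theta<1/2$, we prove finite length for all $C^1$ convex costs. The bound involves no smoothness constant and no norm of the coupling matrix.
- We show that both parameter ranges are exact. At $\theta=1/2$, Hölder gradients of any exponent below one allow infinite length and a gap of exact order $1/t^2$.

Section 2 describes the problem and the algorithm, and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The remaining proofs are in the appendices.

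## 2. PROBLEM FORMULATION AND ALGORITHM

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The *length* of a curve $z:[t_0,\infty)\to\mathbb R^n$ is $\int_{t_0}^\infty\|\dot z\|dt$. An *integrable rate* is a nonincreasing function $\varphi:[t_0,\infty)\to[0,\infty)$ with $\int_{t_0}^\infty\varphi\,dt<\infty$. Such a function satisfies $t\varphi(t)\le2\int_{t/2}^t\varphi\to0$.

### 2.2 Problem Formulation

Given $A\in\mathbb R^{m\times q}$ and $b\in\mathbb R^m$, we study

$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^m}L(x,y),\qquad L(x,y)=f(x)+y^\top(Ax-b)-g(y).\tag{1}$$

*Assumption 1.* The functions $f$ and $g$ are convex and continuously differentiable, and $L$ has a saddle point $z^*=(x^*,y^*)$.

*Assumption 2.* The gradients $\nabla f$ and $\nabla g$ are locally Lipschitz.

Put $n=q+m$, $z=(x,y)$ and $F(z)=(\nabla_xL,-\nabla_yL)$. The *residual* $\|F(z)\|$ vanishes exactly at saddle points.

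*Remark 1.* Assumption 2 holds for all $C^2$ costs. Zeng et al. (2020) assume twice differentiability and invoke Assumption 2 for uniqueness of trajectories. We impose it explicitly, since pointwise twice differentiability alone does not imply it. ◊

### 2.3 Accelerated Algorithm

For $\alpha,\theta>0$ and $t\ge t_0>0$, consider

$$\begin{aligned}\ddot x&=-\frac\alpha t\dot x-\nabla f(x)-A^\top(y+\theta t\dot y),\\ \ddot y&=-\frac\alpha t\dot y-\nabla g(y)+A(x+\theta t\dot x)-b.\end{aligned}\tag{2}$$

Theorem 1 of Zeng et al. (2020) concerns the case $\alpha>3$, $\theta=1/2$.

A *trajectory* is any $C^2$ solution on $[t_0,\infty)$, and its *gap* is

$$\mathcal G(t)=L(x(t),y^*)-L(x^*,y(t))\ge0.$$

In the settings of Theorems 1 and 2 below, trajectories exist for all initial data by Peano's theorem and the bound (A.5). We do not use uniqueness.

## 3. MAIN RESULTS

### 3.1 Analysis of Algorithm (2)

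The first theorem includes the original algorithm for every $\alpha>3$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\alpha>3$ and $\frac1{\alpha-1}<\theta\le\frac12$. For every trajectory of (2), there is an integrable rate $\varphi$ such that

$$\|\dot z(t)\|+\sqrt{\mathcal G(t)}+\|F(z(t))\|\le\varphi(t),\qquad t\ge t_0.\tag{3}$$

In particular:

(i) The trajectory has finite length and converges to a saddle point.

(ii) $\mathcal G(t)=o(1/t^2)$, $\|\dot z(t)\|=o(1/t)$ and $\|F(z(t))\|=o(1/t)$.

(iii) $\int_{t_0}^\infty\sqrt{\mathcal G(t)}\,dt<\infty$ and $\int_{t_0}^\infty\|F(z(t))\|dt<\infty$.

When $\theta<1/2$, the length can be bounded without Assumption 2. Define

$$R=\|z(t_0)-z^*\|+t_0\|\dot z(t_0)\|+t_0^2\|F(z(t_0))\|.$$

**Theorem 2.** Let Assumption 1 hold, and let $\alpha>3$ and $\frac1{\alpha-1}<\theta<\frac12$. There is a constant $C$, depending only on $n,\alpha,\theta$, with the following property. Every trajectory of (2) admits an integrable rate $\varphi$ with $\int_{t_0}^\infty\varphi\,dt\le CR$ such that:

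(i) $\|\dot z(t)\|\le\varphi(t)$, so the length is at most $CR$.

(ii) For all $\bar z=(\bar x,\bar y)\in\mathbb R^n$,

$$L(x(t),\bar y)-L(\bar x,y(t))\le\varphi(t)^2+\frac{\varphi(t)}t\|z(t)-\bar z\|.$$

The proofs are in Appendices A–C.

### 3.2 Analysis of the Remaining Cases

**Theorem 3.** Let $\alpha,\theta,t_0>0$. In each case below, there is a problem satisfying Assumption 1 for which (2) has a trajectory of infinite length.

(i) If $\theta(\alpha-1)\le1$, one can take $L(x,y)=xy$ on $\mathbb R\times\mathbb R$.

(ii) If $\theta>1/2$, one can take $q=m=3$ and globally Lipschitz gradients, with $t^2\mathcal G(t)\to\infty$.

(iii) If $\theta=1/2$ and $0<\nu<1$, one can take $q=m=3$ and globally $\nu$-Hölder gradients, with $t^2\mathcal G(t)$ tending to a positive constant.

Part (i) is Example 1. Parts (ii) and (iii) are proved in Appendix D.

### 3.3 Discussion of Results

Under Assumption 1, Theorems 1–3 give the following classification for $\alpha,\theta>0$.

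| Gradients of $f$ and $g$ | All trajectories of all problems have finite length if and only if |
|---|---|
| locally Lipschitz, or Lipschitz | $\theta(\alpha-1)>1$ and $\theta\le1/2$ |
| continuous, or $\nu$-Hölder with $\nu<1$ | $\theta(\alpha-1)>1$ and $\theta<1/2$ |

Thus the original gain $\theta=1/2$ is the only one at which the answer depends on smoothness. Theorem 3(iii) also shows that the $o(1/t^2)$ rate of He and Fang (2026) for $C^1$ costs cannot be extended to this gain.

Estimate (3) is stronger than the little-o rates. For example, it forces $\liminf_{t\to\infty}(t\log t)^2\mathcal G(t)=0$. Example 2 shows that it cannot be improved for the speed and the gap.

The proofs use the Lyapunov function of Zeng et al. (2020), in its form for general $\theta$, but center it at a future point of the trajectory. This shows that the trajectory is self-contracted up to errors controlled by local averages of the dissipation. We then sample it at spacing $M$ in logarithmic time. Sampling reduces the total error by a factor of order $M$, while it loses at most a factor of order $\sqrt M$ in length. For large $M$, the error can therefore be absorbed.

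## 4. EXAMPLES

In this section $t=e^s$, a prime on a function of $s$ denotes $d/ds$, and $\beta=\alpha-1$.

*Example 1.* Let $L=xy$ and $\xi=\theta\beta-1\le0$. With $w=z+\theta z'$ and $S(x,y)=(y,-x)$, algorithm (2) reads $z''+\beta z'+e^{2s}Sw=0$. Hence $w'=-\xi z'-\theta e^{2s}Sw$, and

$$\big(\|w\|^2+\xi\|z\|^2\big)'=-2\xi\theta\|z'\|^2\ge0.$$

Start at $z=0$ with nonzero velocity. Then $\|w\|$ is bounded below by a positive constant.

Suppose the length is finite, so that $z\to z_\infty$. Let $\chi$ be smooth and compactly supported with integral one. Multiply the equation by $e^{-2s}\chi(s-T)$, integrate by parts and let $T\to\infty$. This gives $Sz_\infty=0$, so $z_\infty=0$. Then $\liminf\|z'\|=\liminf\|w\|/\theta>0$, which contradicts finite length. This proves Theorem 3(i).

*Example 2.* Let $\alpha>3$, and let $\psi\not\equiv0$ be any integrable rate. We construct a problem with $C^2$ costs and a trajectory such that

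$$\|\dot z(t)\|\ge\psi(t),\qquad\mathcal G(t)\ge\psi(t)^2\qquad(t\ge t_0).$$

Extend $\psi$ to $(0,t_0)$ by the value $\psi(t_0)$, and put

$$v(s)=K\int_{\mathbb R}\frac{e^r\psi(e^r)}{\cosh((s-r)/2)}\,dr.$$

Then $v$ is smooth, positive and integrable, with $|v'|\le v/2$ and $|v''|\le v/4$. Restricting the integral to $[s-1,s]$ shows that $v(s)\ge2e^s\psi(e^s)$ if $K$ is large.

For $s\ge\log t_0$, let $X(s)=\int_s^\infty v$. Set $f=0$ on $(-\infty,0]$, and prescribe

$$\nabla f(X(s))=e^{-2s}(v'+\beta v).$$

Then $\nabla^2f(X(s))=e^{-2s}\big(2\beta-(\beta-2)v'/v-v''/v\big)>0$. Both derivatives tend to zero as $s\to\infty$. Continuing $f$ quadratically beyond $X(\log t_0)$ therefore gives a convex $C^2$ function.

With $g=0$, $A=0$ and $b=0$, the curve $z(t)=(X(\log t),0)$ solves (2). Its speed is $e^{-s}v(s)\ge\psi(t)$, and

$$\mathcal G(t)=\int_s^\infty e^{-2r}(v'+\beta v)v\,dr\ge\tfrac13e^{-2s}v(s)^2\ge\psi(t)^2.$$

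## 5. CONCLUSIONS

In finite dimensions and for locally Lipschitz gradients, the algorithm of Zeng et al. (2020) with $\alpha>3$ converges at an integrable rate along trajectories of finite length. Lipschitz continuity cannot be weakened to Hölder continuity of a smaller exponent. Choosing the gain strictly between $1/(\alpha-1)$ and $1/2$ restores finite length for all $C^1$ convex costs.

## Appendix A. PRELIMINARY ESTIMATES

In Appendices A–C, we put

$$\beta=\alpha-1,\qquad\xi=\theta\beta-1>0,\qquad\kappa=1/\theta-2\ge0.$$

From here on, $a,b,c,r,s$ denote logarithmic times and are often written as subscripts. The constant $C$ may change from line to line.

### A.1 The Lyapunov identity

Set $z_s=z(t_0e^s)-z^*$ for $s\ge0$, and define

$$h\big((x,y)-z^*\big)=t_0^2\,[L(x,y^*)-L(x^*,y)],\qquad S=t_0^2\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}.$$

Then $h$ is convex, $h\ge h(0)=0$, $S^\top=-S$ and $t_0^2F(z^*+u)=\nabla h(u)+Su$. Algorithm (2) becomes

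$$z''+\beta z'+e^{2s}[\nabla h(z)+Sw]=0,\qquad w=z+\theta z'.\tag{A.1}$$

For $u\in\mathbb R^n$, define

$$\begin{aligned}G(z,u)&=h(z)-h(u)+\langle Su,z\rangle=-G(u,z),\\ D(u,z)&=h(u)-h(z)-\langle\nabla h(z),u-z\rangle\ge0,\\ Q_u(s)&=\|z_s-u+z_s'/\beta\|^2+\xi\beta^{-2}\|z_s'\|^2,\\ \Gamma_u(s)&=\tfrac{2\theta}\beta e^{2s}G(z_s,u),\qquad V_u=Q_u+\Gamma_u.\end{aligned}$$

If $u=(\bar x,\bar y)-z^*$, then $e^{2s}G(z_s,u)=t^2[L(x(t),\bar y)-L(\bar x,y(t))]$. Also,

$$\big|Q_u(s)-\|z_s-u\|^2\big|\le C\|z_s'\|\big(\|z_s'\|+\|z_s-u\|\big).\tag{A.2}$$

By (A.1),

$$Q_u'=-\tfrac{2\xi}\beta\|z'\|^2-\tfrac2\beta e^{2s}\langle w-u,\nabla h(z)+Sw\rangle.$$

Skew-symmetry allows us to replace $Sw$ by $Su$. The inner product then equals $G(z,u)+D(u,z)+\theta\frac d{ds}G(z,u)$. Hence, for every $u$,

$$V_u'=-\kappa\Gamma_u-\tfrac2\beta\big[\xi\|z'\|^2+e^{2s}D(u,z)\big].\tag{A.3}$$

By convexity,

$$G(z_0,u)\le\langle\nabla h(z_0)+Sz_0,z_0-u\rangle\le R\|z_0-u\|.\tag{A.4}$$

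Thus $V_0(0)\le CR^2$. Since $\Gamma_0\ge0$, (A.3) gives

$$\|z_s\|^2+\|z_s'\|^2+e^{2s}h(z_s)+\int_0^s\big[\|z_r'\|^2+e^{2r}D(0,z_r)\big]dr\le CR^2,\tag{A.5}$$

where $C$ depends only on $\alpha,\theta$. If $R=0$, the trajectory is constant and both theorems are trivial. We assume $R>0$.

### A.2 A criterion for finite length

We use the following published result.

**Lemma 1** (Stepanov and Teplitskaya (2017), Theorem 3.1). For every finite-dimensional normed space with norm $|\cdot|$, there is a constant $C$ with the following property. If $|Z_j-Z_k|\le|Z_i-Z_k|$ whenever $0\le i\le j\le k\le N$, then $\sum_{i<N}|Z_{i+1}-Z_i|\le C|Z_N-Z_0|$.

Given $\delta\in(0,1/2]$ and a nonnegative $\ell\in L^2(0,\infty)$, define $\sigma_s>0$ and $E$ by

$$\sigma_s^2=R^2e^{-2\delta s}+\int_0^\infty e^{-2\delta|s-r|}\ell_r^2\,dr,\qquad E(s,c)=\sigma_s\big(\sigma_s+\|z_s-z_c\|\big).\tag{A.6}$$

Directly from the definition,

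$$\sigma_r\le e^{\delta|r-s|}\sigma_s\qquad(r,s\ge0).\tag{A.7}$$

The next lemma absorbs an error term into the length. An absorption of this kind is used for a different relaxation of self-contractedness in Durand-Cartagena and Tyson (2025).

**Lemma 2.** Let $K\ge1$, $\sup_s\|z_s\|\le KR$ and $\|\ell\|_{L^2}\le KR$. Suppose that, for all $0\le a\le b\le c$,

$$\|z_b-z_c\|^2+\frac1K\int_a^b\ell^2\le\|z_a-z_c\|^2+K\big[E(a,c)+E(b,c)\big].\tag{A.8}$$

Then $\int_0^\infty\sigma\le CR$, where $C$ depends only on $n,\delta,K$.

*Proof.* Completing squares in (A.8) gives

$$\|z_b-z_c\|\le\|z_a-z_c\|+C_1(\sigma_a+\sigma_b).\tag{A.9}$$

Taking $c=b$ in (A.8) gives

$$\Big(\int_a^b\ell^2\Big)^{1/2}\le C\big(\|z_a-z_b\|+\sigma_a+\sigma_b\big).\tag{A.10}$$

Fix integers $M,N\ge1$ and $0\le k<M$. Until $M$ is chosen, constants do not depend on these integers. For $0\le i\le N$, put $s_i=k+iM$ and

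$$Z_i=\Big(z_{s_i},\ C_1\sum_{l<i}(\sigma_{s_l}+\sigma_{s_{l+1}})\Big)\in\mathbb R^n\times\mathbb R.$$

Give this space the norm $|(u,\eta)|=\|u\|+|\eta|$. By (A.9), $|Z_{i+1}-Z_j|\le|Z_i-Z_j|$ whenever $i<j$. Lemma 1 therefore applies, and together with (A.10) it yields

$$\sum_{i<N}\Big(\int_{s_i}^{s_{i+1}}\ell^2\Big)^{1/2}\le C\Big(R+\sum_{i\le N}\sigma_{s_i}\Big).$$

Let $\mu_j=(\int_j^{j+1}\ell^2)^{1/2}\le KR$ and $X=\sum_{0\le j<NM}\mu_j$. The Cauchy–Schwarz inequality on each block of $M$ indices gives

$$X\le KMR+C\sqrt M\Big(R+\sum_{i\le N}\sigma_{k+iM}\Big).$$

Averaging over $k$, with $N_1=(N+1)M$, we obtain

$$X\le CMR+\frac C{\sqrt M}\sum_{l<N_1}\sigma_l.\tag{A.11}$$

On the other hand, (A.6) gives $\sigma_l\le Re^{-\delta l}+e^\delta\sum_{j\ge0}e^{-\delta|l-j|}\mu_j$. Hence

$$\sum_{l<N_1}\sigma_l\le C\Big(R+\sum_{j<N_1}\mu_j+\sum_{j\ge N_1}e^{-\delta(j-N_1)}\mu_j\Big)\le C(X+MR).\tag{A.12}$$

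Together, (A.11) and (A.12) give $X\le CMR+C_2M^{-1/2}X$. Fix $M\ge4C_2^2$. Since $X$ is a finite sum, it follows that $X\le CR$ for every $N$. Now (A.12) gives $\sum_l\sigma_l\le CR$, and (A.7) completes the proof. ∎

By (A.7), $e^{-s}\sigma_s$ is nonincreasing. Thus, whenever Lemma 2 applies,

$$\varphi(t)=\frac Ct\,\sigma_{\log(t/t_0)}\tag{A.13}$$

is an integrable rate, with $\int\varphi\,dt=C\int\sigma\,ds$.

**Lemma 3.** Suppose that a solution of (A.1) satisfies

$$\begin{aligned}\|z_s'\|&\le C_0\sigma_s&&(s\ge0),\\ e^{2a}G(z_a,z_c)&\le C_0E(a,c)&&(a\le c),\\ -e^{2r}G(z_r,z_c)&\le C_0e^{-(b-r)/2}E(b,c)&&(r\le b\le c).\end{aligned}\tag{A.14}$$

Then, for $a\le b\le c$ and with $C$ depending only on $C_0,\alpha,\theta$,

$$\|z_b-z_c\|^2+\frac2\beta\int_a^b\big[\xi\|z_r'\|^2+e^{2r}D(z_c,z_r)\big]dr\le\|z_a-z_c\|^2+C\big[E(a,c)+E(b,c)\big].\tag{A.15}$$

*Proof.* Integrate (A.3) over $[a,b]$ with $u=z_c$. The integral term in (A.15) equals

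$$Q_u(a)-Q_u(b)+\Gamma_u(a)-\Gamma_u(b)-\kappa\int_a^b\Gamma_u(r)\,dr.$$

Use (A.2) and the first line of (A.14) for the two $Q_u$ terms. Use the second line for $\Gamma_u(a)$, and the third line for the last two terms. ∎

## Appendix B. PROOF OF THEOREM 1

Here constants may depend on the problem and the trajectory.

*Step 1: Choice of $\ell$.* Let $\mathcal B$ be a ball centered at $0$ that contains the trajectory. Let $\Lambda>0$ be a Lipschitz constant of $\nabla h$ on $3\mathcal B$. For $u,v\in\mathcal B$ and $\eta=\nabla h(u)-\nabla h(v)$, the point $u-\eta/\Lambda$ lies in $3\mathcal B$. The descent lemma gives $0\le D(u-\eta/\Lambda,v)\le D(u,v)-\|\eta\|^2/(2\Lambda)$. This is the standard inequality

$$\|\nabla h(u)-\nabla h(v)\|^2\le2\Lambda D(u,v),\qquad u,v\in\mathcal B.\tag{B.1}$$

Take $\delta=1/2$ and

$$\ell_s^2=\|z_s'\|^2+e^{2s}\|\nabla h(z_s)\|^2.$$

Since $\nabla h(0)=0$, (B.1) and (A.5) show that $\ell\in L^2$.

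*Step 2: The coupling term.* As in He and Fang (2026), we read the dynamics as a linear equation for $Sz$. By (A.1), the vector $p=\theta e^{2s}Sz+z'$ satisfies

$$p'+\kappa p=(\kappa-\beta)z'-e^{2s}\nabla h(z).$$

Since $\kappa\ge0$, we get $\|p_s\|\le\|p_0\|+C\int_0^se^r\ell_r\,dr$. By the Cauchy–Schwarz inequality, $\int_0^se^{r-s}\ell_r\,dr\le\sigma_s$.

Let $P$ be the orthogonal projection onto the range of $S$, which is $(\ker S)^\perp$. Then $\|Pu\|\le C\|Su\|$ for all $u$. As $z'$ is bounded and $\sigma_s\ge Re^{-s/2}$, we conclude that

$$\|Sz_s\|+\|Pz_s\|\le Ce^{-s}\sigma_s.\tag{B.2}$$

*Step 3: The gap and the speed.* Define

$$W=h(z)+e^{-2s}\Big(\tfrac12\|z'\|^2+\tfrac1\theta\langle z',Pz\rangle\Big).$$

Note that $\langle Sw,z'+Pz/\theta\rangle=\langle Sw,w\rangle/\theta=0$. Taking the inner product of (A.1) with $e^{-2s}(z'+Pz/\theta)$ therefore gives

$$W'=-\tfrac1\theta\langle\nabla h(z),Pz\rangle+e^{-2s}\Big[\tfrac1\theta\|Pz'\|^2-(\beta+1)\|z'\|^2-\tfrac{\beta+2}\theta\langle z',Pz\rangle\Big].$$

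By (B.2), $|W'|\le Ce^{-2s}(\ell^2+\sigma^2)$. By (A.5), $W\to0$. Hence (A.6) and (A.7) give

$$|W(s)|\le C\int_s^\infty e^{-2r}(\ell_r^2+\sigma_r^2)\,dr\le Ce^{-2s}\sigma_s^2.$$

Thus $e^{2s}h(z)+\frac12\|z'\|^2\le C\sigma^2+C\sigma\|z'\|$. Young's inequality and (B.1) with $v=0$ now yield

$$\|z_s'\|^2+e^{2s}h(z_s)+e^{2s}\|\nabla h(z_s)\|^2\le C\sigma_s^2.\tag{B.3}$$

*Step 4: Integrability of $\sigma$.* We have $G(z_r,z_c)-h(z_r)=-h(z_c)+\langle Sz_c,Pz_r\rangle$. For $r\le b\le c$, estimates (B.2), (B.3) and (A.7) give

$$e^{2r}|G(z_r,z_c)-h(z_r)|\le C\big(e^{-2(c-r)}\sigma_c^2+e^{-(c-r)}\sigma_c\sigma_r\big)\le Ce^{-(b-r)/2}\sigma_b^2.$$

Since $h\ge0$, this proves the third line of (A.14). Taking $r=b=a$ and using (B.3) proves the second line. The first line is contained in (B.3). Hence (A.15) holds.

For $r\le b\le c$, (B.1), (B.3) and (A.7) also give

$$e^{2r}\|\nabla h(z_r)\|^2\le4\Lambda e^{2r}D(z_c,z_r)+Ce^{-2(b-r)}\sigma_b^2.$$

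Integrating over $[a,b]$ and combining with (A.15), we obtain (A.8) for some $K$. Lemma 2 shows that $\sigma$ is integrable.

Finally, $t\|\dot z(t)\|=\|z_s'\|$, $t^2\mathcal G(t)=e^{2s}h(z_s)$ and $t_0^2F(z(t))=\nabla h(z_s)+Sz_s$. So (B.2) and (B.3) prove (3) with the rate (A.13). Statements (ii) and (iii) follow at once. Finite length gives a limit, and $F$ vanishes there by continuity, which proves (i). ∎

## Appendix C. PROOF OF THEOREM 2

Now $\kappa>0$, and all constants depend only on $n,\alpha,\theta$. Take $\ell=\|z'\|$ and $\delta=\min\{1/2,\kappa/4\}$. By the Cauchy–Schwarz inequality,

$$\|z_r-z_s\|\le Ce^{\delta(s-r)}\sigma_s\qquad(r\le s).\tag{C.1}$$

*Step 1: A gap estimate at every reference point.* By (A.3), $V_u'+\kappa V_u\le\kappa Q_u$. Hence

$$V_u(s)\le e^{-\kappa s}V_u(0)+\kappa\int_0^se^{-\kappa(s-r)}Q_u(r)\,dr.\tag{C.2}$$

Fix $s$ and $u$, and put $d=\|z_s-u\|$ and $\eta_r=\|z_r-z_s\|+\|z_r'\|$. From (A.2), (A.4) and (A.5),

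$$Q_u(r)\le d^2+C\eta_r(\eta_r+d),\qquad V_u(0)\le d^2+CR(R+d).$$

Since $2\delta<\kappa$, (A.6) and (C.1) give $\int_0^se^{-\kappa(s-r)}\eta_r^2\,dr\le C\sigma_s^2$. The Cauchy–Schwarz inequality then gives $\int_0^se^{-\kappa(s-r)}\eta_r\,dr\le C\sigma_s$. The weights in (C.2) have total mass one, and $Re^{-\delta s}\le\sigma_s$. Therefore

$$V_u(s)\le d^2+C\sigma_s(\sigma_s+d).$$

For $u=z_s$, the left side is $\theta\|z_s'\|^2/\beta$, so $\|z_s'\|\le C\sigma_s$. For general $u$, subtracting $Q_u(s)$ and using (A.2) now gives

$$e^{2s}G(z_s,u)\le C\sigma_s\big(\sigma_s+\|z_s-u\|\big).\tag{C.3}$$

*Step 2: Integrability of $\sigma$.* Step 1 gives the first two lines of (A.14). For the third, let $r\le b\le c$. Antisymmetry of $G$, together with (C.3), (C.1) and (A.7), gives

$$\begin{aligned}-e^{2r}G(z_r,z_c)=e^{2r}G(z_c,z_r)&\le Ce^{-2(c-r)}\sigma_c\big(\sigma_c+\|z_c-z_b\|+\|z_b-z_r\|\big)\\&\le Ce^{-(2-2\delta)(c-r)}E(b,c)\\&\le Ce^{-(b-r)}E(b,c).\end{aligned}$$

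Lemma 3 and $D\ge0$ give (A.8), and (A.5) supplies the other hypotheses of Lemma 2. Hence $\int\sigma\le CR$. With the rate (A.13), the bound $\|z'\|\le C\sigma$ gives (i), and (C.3) gives (ii). ∎

## Appendix D. PROOF OF THEOREM 3

It remains to prove (ii) and (iii). We prescribe a curve and then construct a cost for which it is a trajectory, using the following extension theorem.

**Lemma 4** (Azagra and Mudarra (2017), Theorem 1.2 and Remark 1.1(2)). Let $0<\nu\le1$, $\gamma>0$ and $\Omega\subset\mathbb R^3$. Suppose that $H:\Omega\to\mathbb R$ and $\zeta:\Omega\to\mathbb R^3$ satisfy

$$H(u)-H(v)-\langle\zeta(v),u-v\rangle\ge\gamma\|\zeta(u)-\zeta(v)\|^{1+1/\nu}\qquad(u,v\in\Omega).$$

Then there is a convex $h:\mathbb R^3\to\mathbb R$ with globally $\nu$-Hölder gradient such that $h=H$ and $\nabla h=\zeta$ on $\Omega$.

*Step 1: The curve.* Let $\beta=\alpha-1$ and $Ju=(-u_2,u_1,0)$. Write $\operatorname{sn}(s)=\sin(\varepsilon s)/\varepsilon$, with $\operatorname{sn}(s)=s$ if $\varepsilon=0$. For $s\ge s_0$, where $s_0\ge1$ will be large, define

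$$z_s=\Big(U_s\cos(\varepsilon s),\ U_s\operatorname{sn}(s),\ \frac{\sin s}s\Big).$$

The amplitude $U$ and the frequency $\varepsilon$ are chosen as follows.

- In case (ii), fix $\lambda\in(\frac1{2\theta},1)$. Take $U_s=e^{-\lambda s}$, $\nu=1$ and a small $\varepsilon>0$ chosen in Step 2.
- In case (iii), take $\varepsilon=0$ and $U_s=\rho_se^{-s}$, where $\rho_s=1+s^{-1/2}$.

The curve is injective, because $U$ is strictly decreasing and $U^2$ is determined by the first two coordinates. It tends to $0$, and its third coordinate has infinite variation. Define

$$\zeta^0=-J(z+\theta z'),\quad\zeta^1=-e^{-2s}(z''+\beta z'),\quad\zeta=\zeta^0+\zeta^1,\quad H_s=-\int_s^\infty\langle\zeta,z'\rangle\,dr.$$

For $a,b\ge s_0$ in either order, put $d=b-a$, $\tau=\min\{a,b\}$ and $\Delta=\min\{1,|d|\}$. Then

$$H_b-H_a-\langle\zeta_a,z_b-z_a\rangle=D^0+D^1,\qquad D^i=\int_a^b\langle\zeta_r^i-\zeta_a^i,z_r'\rangle\,dr.$$

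Below, $C$ and $\gamma$ denote positive constants independent of $a$, $b$ and all sufficiently large $s_0$.

The curve $z$ and its first three derivatives are $O(1/s)$. Integration by parts gives $D^1=\int_a^b\langle(\zeta^1)'_r,z_b-z_r\rangle\,dr$, and hence

$$|D^1|\le C\tau^{-2}e^{-2\tau}\Delta^2.\tag{D.1}$$

Since $\langle Jz_a,z_b\rangle=U_aU_b\operatorname{sn}(d)$, we have $\langle\zeta^0,z'\rangle=-U^2$ and

$$\Pi(a,b):=\langle\zeta_a^0,z_b\rangle=U_b\big[\theta U_a\cos(\varepsilon d)-(U_a+\theta U_a')\operatorname{sn}(d)\big].$$

Therefore

$$D^0=\theta U_a^2-\int_a^bU^2-\Pi(a,b).\tag{D.2}$$

*Step 2: Convexity in case (ii).* Here $D^0=e^{-2\lambda a}\Psi_\varepsilon(d)$, where

$$\Psi_\varepsilon(d)=\theta-\frac{1-e^{-2\lambda d}}{2\lambda}-e^{-\lambda d}\big[\theta\cos(\varepsilon d)-(1-\theta\lambda)\operatorname{sn}(d)\big].$$

We have $\Psi_\varepsilon(0)=\Psi_\varepsilon'(0)=0$. Since $|\operatorname{sn}(d)|\le|d|$, the following limits are uniform in $\varepsilon$:

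$$\lim_{d\to+\infty}\Psi_\varepsilon(d)=\theta-\frac1{2\lambda}>0,\qquad\lim_{d\to-\infty}e^{2\lambda d}\Psi_\varepsilon(d)=\frac1{2\lambda}.$$

Moreover,

$$\Psi_0'(d)=e^{-\lambda d}\big[1-e^{-\lambda d}-\lambda(1-\theta\lambda)d\big].$$

The bracket is concave, and it vanishes at $0$ with slope $\theta\lambda^2>0$. It is therefore negative for $d<0$. For $d>0$, it starts positive and changes sign at most once. In view of the positive limit at $+\infty$, we get $\Psi_0(d)>0$ for $d\ne0$, and also $\Psi_0''(0)>0$.

As $\varepsilon\to0$, $\Psi_\varepsilon\to\Psi_0$ in $C^2$ on compact intervals. We can thus fix $\varepsilon>0$ such that $D^0\ge\gamma e^{-2\lambda\tau}\Delta^2$ for all $a,b$. By (D.1), $D^0+D^1$ satisfies a bound of the same form when $s_0$ is large. Since $\|\zeta_b-\zeta_a\|\le Ce^{-\lambda\tau}\Delta$, the hypothesis of Lemma 4 holds with $\nu=1$.

*Step 3: Convexity in case (iii).* We claim that, for large $s_0$,

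$$D^0\ge\gamma\tau^{-3/2}e^{-2\tau}\Delta^2.\tag{D.3}$$

The $o(1)$ terms below tend to zero as $s_0\to\infty$, uniformly in $a,b$. We use $\rho\to1$ and $\rho',\rho''\to0$.

First let $|d|\le1/2$. Differentiating $\Pi=\frac12e^{-a-b}\rho_b[\rho_a-(\rho_a+\rho_a')d]$ gives

$$\partial_a\partial_b\Pi=\tfrac12e^{-a-b}\big(1-d+o(1)\big).$$

Since $D^0=\int_a^b\int_a^r(\partial_a\partial_b\Pi)(s,r)\,ds\,dr$, we get $D^0\ge\gamma e^{-2\tau}d^2$.

Now let $|d|\ge1/2$. Formula (D.2) can be rewritten as

$$2D^0=-\int_a^b(\rho^2)'e^{-2r}dr+e^{-a-b}\rho_b\big[\rho_be^{-d}-\rho_a+(\rho_a+\rho_a')d\big].$$

The bracket equals $e^{-d}-1+d+o(1)(e^{-d}+1+|d|)$. In this range of $d$, it is therefore at least $\gamma(e^{-d}+1+|d|)$. There are two subcases.

- If $d\ge1/2$, the second term is positive and the first is at least $\gamma a^{-3/2}e^{-2a}$.
- If $d\le-1/2$, the second term is at least $\gamma e^{-2b}$ and the first is at least $-Cb^{-3/2}e^{-2b}$.

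This proves (D.3). By (D.1), $D^0+D^1$ satisfies a bound of the same form when $s_0$ is large. Finally, $\|\zeta_b-\zeta_a\|\le C\tau e^{-\tau}\Delta$. Since $1+1/\nu>2$,

$$\|\zeta_b-\zeta_a\|^{1+1/\nu}\le C\tau^{-3/2}e^{-2\tau}\Delta^2.$$

The hypothesis of Lemma 4 again holds.

*Step 4: The saddle point problem.* In both cases, Lemma 4 gives a convex $h$ of the required smoothness with $h(z_s)=H_s$ and $\nabla h(z_s)=\zeta_s$. By continuity, $h(0)=0$ and $\nabla h(0)=0$. By the definition of $\zeta$,

$$z''+\beta z'+e^{2s}\big[\nabla h(z)+J(z+\theta z')\big]=0.$$

Take

$$L(x,y)=h(x)-y^\top Jx-h(y).$$

The origin is a saddle point. Since $A=-J$ satisfies $A^\top=-A=J$, the curve $x(t)=y(t)=z_{\log t}$ solves (2) for $t\ge e^{s_0}$. It has infinite length, and with $s=\log t$ its gap is

$$\mathcal G(t)=2H_s=2\int_s^\infty U^2+O(s^{-2}e^{-2s}).$$

Thus $\mathcal G(t)\sim t^{-2\lambda}/\lambda$ in case (ii), and $\mathcal G(t)\sim t^{-2}$ in case (iii).

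Finally, if $z(t)$ solves (2) for $L$, then $z(kt)$ solves it for $k^2L$, for any $k>0$. This moves the initial time to any prescribed $t_0>0$ and preserves the assertions of the theorem. ∎
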